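\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Real eigenvalues and limiting spectrum of random double saddle point
matrices with a block triangular preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inexact block triangular preconditioner gives a double saddle point matrix both real
and nonreal eigenvalues, and inclusion bounds are known for each kind. We ask how many
are real and which part of the inclusion region is occupied. We study large problems whose
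preconditioned leading block has uniformly random eigenvectors and independent eigenvalues
with a common bounded density. Under boundedness, scaling and convergence assumptions on
the other two blocks, the eigenvalue distribution has a deterministic limit, and the limiting
density of the real eigenvalues is $|N'|$, where $N$ is an inertia function given by a free
convolution. If only the leading block is approximated, and the density is also bounded below
on an interval, the spectrum converges in Hausdorff distance to a set described by one scalar
equation and one inequality. This set determines the asymptotic rate of ideal GMRES.
\end{abstract}

\section{Introduction}
We consider the double saddle point matrix and the block triangular preconditioner
\begin{equation}\label{AQ}
\mathcal A=\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&0\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}\widehat A&B^T&0\\0&-\widehat S&C^T\\0&0&\widehat X\end{pmatrix}.
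\end{equation}
The matrices $A,\widehat A,\widehat S,\widehat X$ are symmetric positive definite, and
$B\in\R^{m\times n}$, $C\in\R^{l\times m}$ have ranks $m$ and $l$. Constrained least squares,
quadratic programming and several coupled flow models lead to matrices of this form.

The preconditioner $\mathcal Q$ was analyzed by Bakrani Balani, Bergamaschi, Mart\'inez and
Hajarian \cite{BBMH}, following work on two blocks by Simoncini \cite{Sim}; see also \cite{Not}.
They showed that the nonreal eigenvalues of $\mathcal Q^{-1}\mathcal A$ satisfy $|\lambda-1|<1$,
and they bounded the real ones by means of a cubic polynomial. They obtained sharper bounds for
the \emph{simplified preconditioner}
\begin{equation}\label{simp}
\widehat S=B\widehat A^{-1}B^T,\qquad \widehat X=C\widehat S^{-1}C^T .
\end{equation}
Bergamaschi, Ferronato and Mart\'inez \cite{BFM} extended the analysis to nonzero $(2,2)$ and
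$(3,3)$ blocks, and bounds for related preconditioners appear in \cite{LH,ANS}.

All of these are inclusion results. The last experiment in \cite{BBMH} applies \eqref{simp} to
randomly generated blocks and finds real and nonreal eigenvalues side by side. It suggests a
question which, to our knowledge, has not been raised: \emph{for a large random problem, how many
of the eigenvalues are real, and which set does the spectrum fill?}

We answer it when the preconditioned leading block has Haar distributed eigenvectors and
independent eigenvalues with a common bounded density. The other two preconditioned blocks are
deterministic. They must have uniform spectral bounds and convergent mixed moments, and the
eigenvalues of the third must stay below $4$. All limits are in probability.
\begin{enumerate}
\item The eigenvalue distribution has a deterministic limit (Theorem \ref{T1}).
\item Every change of inertia of a certain symmetric matrix function forces a real eigenvalue.
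The changes that remain visible in the large $n$ limit account for all but $o(n)$ of the real
eigenvalues. This gives their exact limiting density (Theorem \ref{T2}).
\item Assume also \eqref{simp}, that $n-m$, $m-l$, $l$ are all of order $n$, and that the density
is bounded below on its supporting interval. Then the whole spectrum converges to an explicit
compact set (Theorem \ref{T3}), which determines the asymptotic rate of ideal GMRES
(Corollary \ref{C2}).
\end{enumerate}

Inertia is a known source of \emph{lower} bounds for the number of real eigenvalues; see
Nakatsukasa and Noferini \cite{NN}. The point of Theorem \ref{T2} is the matching upper bound,
which fails without the random eigenvectors (Remark \ref{R1}). The closest precedent we know is
the work of Feinberg and Riser \cite{FR}, who found a positive fraction of real eigenvalues in a
Gaussian pseudo-Hermitian model by formal asymptotic methods. Limit laws for polynomials in GUE,
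Wigner or i.i.d.\ matrices were recently proved in \cite{CKMYZ,Han}, and \cite{CKMYZ} includes
Hausdorff convergence. Our matrices are not of that form, and a limit law alone does not
distinguish real eigenvalues from nearly real ones. We combine Girko's Hermitization with
subordination, as in \cite{BSS}. Locating the spectrum of a free sum through a product of centered
elements is an idea of Lehner \cite{Leh}, which builds on \cite{HL}.

Section \ref{S2} introduces the model and proves the limit law. Section \ref{S3} counts the real
eigenvalues. Section \ref{S4} treats the simplified preconditioner, and Section \ref{S5} contains
the conclusions.

\section{The random model and the limiting eigenvalue distribution}\label{S2}
As in \cite{BBMH}, put $\tilde A=\widehat A^{-1/2}A\widehat A^{-1/2}$,
$R=\widehat S^{-1/2}B\widehat A^{-1/2}$ and $K=\widehat X^{-1/2}C\widehat S^{-1/2}$. Then
$\mathcal Q^{-1}\mathcal A$ is similar to
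\begin{equation}\label{Tn}
T_n=\begin{pmatrix}I&R^T&0\\0&-I&K^T\\0&0&I\end{pmatrix}^{-1}
\begin{pmatrix}\tilde A&R^T&0\\R&0&K^T\\0&K&0\end{pmatrix}.
\end{equation}
We let $n\to\infty$ under the following assumptions.
\begin{itemize}
\item[(H1)] $\tilde A=O\,\mathrm{diag}(\gamma_1,\dots,\gamma_n)O^T$, where $O$ is Haar orthogonal and
the $\gamma_i$ are independent of each other and of $O$. Their common law $\nu$ is carried by
$\cI=[\gamma_-,\gamma_+]\subset(0,\infty)$ and has a density bounded by $L$.
\item[(H2)] $R$ and $K$ are deterministic. The ratios $m/n$ and $l/n$ converge, the first to a point
of $(0,1)$. The eigenvalues of $RR^T$ stay in a compact subset of $(0,\infty)$, and those of $KK^T$
in a compact subset of $(0,4)$. For every word in $RR^T$ and $K^TK$, the trace divided by $n$ converges.
\end{itemize}
The eigenvalues of $\tilde A$, $RR^T$ and $KK^T$ are those of $\widehat A^{-1}A$,
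$\widehat S^{-1}B\widehat A^{-1}B^T$ and $\widehat X^{-1}C\widehat S^{-1}C^T$. The bound $4$ is
therefore a condition on the scaling of $\widehat X$. The traces always converge along a subsequence.

\begin{Example}
Let $\widehat A=I$ and $A=\mathrm{diag}(\gamma_i)$ with independent $\gamma_i$ uniform on $\cI$. Let $B$
have independent standard Gaussian entries, let $C$ be fixed, and use \eqref{simp}. This is the
random experiment of \cite[Section 5]{BBMH}, with Gaussian instead of uniform entries in $B$ and
without repeated entries in $A$. Here $RR^T=I$ and $KK^T=I$. The law of $B$ is invariant under right
multiplication by orthogonal matrices, so the flag
$\mathrm{range}(R^TK^T)\subset\mathrm{range}(R^T)$ is uniformly distributed. After orthogonal changes
of coordinates, $R=(I\ 0)$, $K=(I\ 0)$ and (H1) holds.
\end{Example}

The norms of $T_n$ and $T_n^{-1}$ are uniformly bounded. To see this for the inverse, consider a
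linear system with the second factor in \eqref{Tn} and unknowns $(x;y;z)$. Its third equation gives
the component of $y$ orthogonal to $\ker K$. The first equation and the projection of the second
onto $\ker K$ form an ordinary saddle point system with uniformly bounded inverse. The second
equation then gives $z$.

Let $\mathcal T\subset[0,4)$ be a compact set containing $0$ and the eigenvalues of all the $K^TK$. The set
\[
\Pi=\{\lambda:\ \lambda^2+(1-\lambda)t=0\text{ for some }t\in\mathcal T\}
\]
lies on the circle $|\lambda-1|=1$ and meets $\R$ only at $0$. For $\lambda\notin\Pi$ define
\[
E_n(\lambda)=\lambda^2I+(1-\lambda)K^TK,\qquad
D_n(\lambda)=\lambda I+\lambda(1-\lambda)R^TE_n(\lambda)^{-1}R .
\]
Eliminating the third block and then the second, we find
\begin{equation}\label{det}
\det(\lambda I-T_n)=\lambda^{l-m}\det E_n(\lambda)\,\det\big(D_n(\lambda)-\tilde A\big).
\end{equation}
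For $x<0$ the matrix $D_n(x)$ is negative definite, so all real eigenvalues are positive.

The matrix $D_n(\lambda)$ is \emph{complex symmetric}. The next two lemmas use this to control
small singular values. The first is related to the existence of permuted graph bases for
Lagrangian subspaces \cite{MP}. We write $M_J$ for the principal submatrix with index set $J$, and
set $\det M_\emptyset=1$.

\begin{Lemma}\label{L1}
If $M=M^T\in\C^{n\times n}$ and $\eta>0$, then
\[
\det(M^*M+\eta^2I)^{1/2}\le\sum_{J\subset\{1,\dots,n\}}\eta^{\,n-|J|}\,|\det M_J| .
\]
\end{Lemma}
\begin{proof}
By scaling and continuity we may assume $\eta=1$ and $t=M_{11}\ne0$. Let $\Phi(M)$ be the left side.
Then $\Phi(M)^2=\det W(M)$, where
\[
W(M)=\begin{pmatrix}I&M\\-M^*&I\end{pmatrix},\qquad
W(M)^{-1}=\begin{pmatrix}(I+MM^*)^{-1}&-M(I+M^*M)^{-1}\\M^*(I+MM^*)^{-1}&(I+M^*M)^{-1}\end{pmatrix}.
\]
Since $MM^*=(M^*M)^T$, the principal submatrix of $W(M)^{-1}$ with indices $1,n+1$ has the form
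$\left(\begin{smallmatrix}p&-w\\\bar w&p\end{smallmatrix}\right)$, with $0<p\le1$.

Let $M'$ be $M$ without its first row and column, and let $M''$ be the Schur complement of $t$ in
$M$. Both are symmetric. Deleting rows and columns $1,n+1$ from $W(M)$ leaves $W(M')$. If we instead
set the two corresponding diagonal entries to zero, the pivot
$\left(\begin{smallmatrix}0&t\\-\bar t&0\end{smallmatrix}\right)$ has Schur complement $W(M'')$.
Jacobi's identity for complementary minors and the determinant formula for a rank two update give
\[
\Phi(M')^2=\Phi(M)^2(p^2+|w|^2),\qquad |t|^2\Phi(M'')^2=\Phi(M)^2\big((1-p)^2+|w|^2\big).
\]
Hence $\Phi(M)\le\Phi(M')+|t|\Phi(M'')$. The claim follows by induction, because
$t\det M''_J=\det M_{J\cup\{1\}}$.
\end{proof}

\begin{Lemma}\label{L2}
Let $M=M^T\in\C^{n\times n}$ be fixed and let $X=\mathrm{diag}(\gamma_i)+M$, with $\gamma_i$ as in (H1). Then
\[
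\mathbb E\Big[\frac1{2n}\log\det(X^*X+\eta^2I)-\frac1n\log|\det X|\Big]\le
\vartheta(\eta):=2L\int_0^{1/(2L)}\log\Big(1+\frac\eta t\Big)dt .
\]
In particular the bound is $O(\eta\log(1/\eta))$ as $\eta\to0$, uniformly in $n$ and $M$.
\end{Lemma}
\begin{proof}
Put $F_k=\sum_{J\subset\{1,\dots,k\}}\eta^{|J|}|\det X_{J^c}|$. Then $F_0=|\det X|>0$ almost surely,
and $F_n\ge\det(X^*X+\eta^2I)^{1/2}$ by Lemma \ref{L1}. Fix all variables except $\gamma_k$. With $J$
ranging over the subsets of $\{1,\dots,k-1\}$, we can write
\[
F_{k-1}=\sum_J|\alpha_J\gamma_k+\alpha_J'|,\qquad F_k=F_{k-1}+\eta\sum_J|\alpha_J| .
\]
If all $\alpha_J$ vanish, then $F_k=F_{k-1}$. Otherwise, for $\alpha_J\neq0$ put $c_J=-\alpha'_J/\alpha_J$,
and let $p_J$ be the probability weights proportional to $|\alpha_J|$. Since $\log(1+\eta/t)$ is
decreasing and convex in $t$,
\[
\log\frac{F_k}{F_{k-1}}\le\log\Big(1+\frac{\eta}{\sum p_J|\gamma_k-c_J|}\Big)
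\le\sum p_J\log\Big(1+\frac{\eta}{|\gamma_k-\Re c_J|}\Big).
\]
The density of $\gamma_k$ is at most $L$, so each logarithm on the right has mean at most
$\vartheta(\eta)$. Summing over $k$ completes the proof.
\end{proof}

We now pass to the limit. By (H2), the matrices $R^Tf(K^TK)R$ with $f\in C(\mathcal T)$ have convergent
mixed moments. A Haar orthogonal conjugation makes bounded families with convergent moments
asymptotically free \cite{CS}. Hence $\tilde A$ and $D_n(\lambda)$ converge jointly in $*$-moments, in
probability, to elements $a$ and $b(\lambda)$ of a von Neumann algebra with a faithful normal tracial
state $\tau$. The element $a$ has law $\nu$ and is free from an algebra $\cB$ containing all the
$b(\lambda)$. The function $b$ is holomorphic off $\Pi$, and $b(\bar\lambda)=b(\lambda)^*$. We write
\[
\|X\|_2^2=\tau(X^*X),\qquad \cL_\eta(X)=\tfrac12\tau\log(X^*X+\eta^2),\qquad
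\cL(X)=\lim_{\eta\downarrow0}\cL_\eta(X).
\]
Thus $\cL$ is the logarithm of the Fuglede--Kadison determinant. It is additive on products, and
$\zeta\mapsto\cL(\zeta-X)$ is subharmonic \cite{Bro}. Finally, set
\[
U_\eta(\lambda)=\cL_\eta(a-b(\lambda)),\qquad U(\lambda)=\cL(a-b(\lambda)),\qquad
\mu_n=\frac1n\sum_{i=1}^{n+m+l}\delta_{\lambda_i(T_n)} .
\]
Eigenvalues are counted with algebraic multiplicity. Note that we divide by $n$ and not by the
order of $T_n$.

\begin{Theorem}\label{T1}
Under (H1) and (H2), $\mu_n$ converges weakly, in probability, to a deterministic measure $\mu$. On
$\C\setminus\Pi$ the function $U$ is continuous, $\mu=\frac1{2\pi}\Delta U$, and
\begin{equation}\label{weg}
0\le U_\eta-U\le\vartheta(\eta).
\end{equation}
\end{Theorem}
\begin{proof}
Fix $\lambda\notin\Pi$, and let $U_{n,\eta}$ and $U_n$ be the analogues of $U_\eta$ and $U$ for
$\tilde A-D_n(\lambda)$ and the normalized trace. Conditioning on $O$ and applying Lemma \ref{L2} to
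$M=-O^TD_n(\lambda)O$, we get $\mathbb E(U_{n,\eta}-U_n)\le\vartheta(\eta)$. For fixed $\eta>0$ the
variables $U_{n,\eta}$ are bounded and converge in probability to $U_\eta$. Hence
$0\le U_\eta-U_{\eta'}\le\vartheta(\eta)$ for $0<\eta'<\eta$. This proves \eqref{weg}, the continuity of
$U$, and $\mathbb E|U_n-U|\to0$.

By \eqref{det}, the logarithmic potential of $\mu_n$ converges in probability, at each
$\lambda\notin\Pi$, to $U$ plus a deterministic function harmonic off $\Pi$. These potentials are
uniformly bounded in $L^2_{\rm loc}(\C)$, and $\Pi$ has area zero. They therefore converge in mean in
$L^1_{\rm loc}(\C)$. Taking Laplacians gives the result.
\end{proof}

\section{Analysis of the real eigenvalues}\label{S3}
The mass of $\mu$ on the real axis is measured by the growth of $U(x+iy)$ for small $y$. To bound this
growth we first establish three lemmas.

\begin{Lemma}\label{L3}
Let $c\in\cB$, and let $p,q$ be linearly independent polynomials of degree at most one, with $q(a)$ and
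$p(c)$ invertible. Suppose that $u=p(a)q(a)^{-1}$ and $v=q(c)p(c)^{-1}$ have trace zero, and put
$r=\|u\|_2\|v\|_2$. If $r<1$, then $a-c$ is invertible. If $q(t)=t-z_1$ and $p(t)=t-z_2$, then
\begin{equation}\label{cross}
\cL(a-c)\le\cL(a-z_1)+\cL(c-z_2)-\log|z_1-z_2|+\log_+r,
\end{equation}
with equality when $r\le1$.
\end{Lemma}
\begin{proof}
The element $q(a)(1-uv)p(c)=q(a)p(c)-p(a)q(c)$ is a nonzero multiple of $a-c$. In the second case the
multiplier is $z_1-z_2$. By \cite[Proposition 4.1]{HL}, a product of two $*$-free centered elements
$u,v$ has spectral radius $\|u\|_2\|v\|_2$. This proves the first claim.

Freeness gives $\tau((uv)^k)=0$ for $k\ge1$, so the subharmonic function $\cL(\zeta-uv)$ equals
$\log|\zeta|$ for $|\zeta|>r$. The maximum principle yields $\cL(1-uv)\le\log_+r$. For $r\le1$, upper
semicontinuity yields $\cL(1-uv)\ge0$.
\end{proof}

\begin{Lemma}\label{L4}
If $H$ and $W$ are selfadjoint and $\|W\|<\eta$, then $\cL(H+iW)\le\cL(H+i\eta)$.
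\end{Lemma}
\begin{proof}
Put $\Gamma=\eta-W$ and $G=(H+i\eta)^{-1}$. Then $H+iW=(1-i\Gamma G)(H+i\eta)$, and the first factor is
similar to $S=1-i\Gamma^{1/2}G\Gamma^{1/2}$. Since $G^*-G=2i\eta G^*G$, we have
$S^*S=1+\Gamma^{1/2}G^*(\Gamma-2\eta)G\Gamma^{1/2}\le1$. Hence $\cL(S)\le0$.
\end{proof}

Let $c\in\cB$ be normal, $X=a-c$ and $\eta>0$. For any element $y$ write
$\mathbf y=\left(\begin{smallmatrix}0&y\\y^*&0\end{smallmatrix}\right)$. The subordination theorem
(\cite{Voi} and \cite[Theorem 2.2]{BMS}) provides $\Omega_1,\Omega_2\in\C^{2\times2}$, with
$\Im\Omega_j\ge\eta$, such that the entrywise conditional expectations of $(i\eta-\mathbf X)^{-1}$ onto
$W^*(a)$, $\cB$ and $\C$ are, respectively,
\begin{equation}\label{sub}
(\Omega_1-\mathbf a)^{-1},\qquad(\Omega_2+\mathbf c)^{-1},\qquad(\Omega_1+\Omega_2-i\eta)^{-1}.
\end{equation}
It also gives each $\Omega_j$ as the limit of an iteration that can start from $iI$ and uses only sums,
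differences, inverses and averages over the spectra of $a$ and $c$. These operations preserve the form
\[
\Omega_1=\begin{pmatrix}it_1&w_1\\\bar w_1&it_1\end{pmatrix},\qquad
\Omega_2=\begin{pmatrix}it_2&-w_2\\-\bar w_2&it_2\end{pmatrix},
\]
with real $t_j$. We call $w_j$ and $t_j\ge\eta$ the \emph{parameters}. The $w_j$ are real if $c=c^*$. Put
\[
d_1=|w_1-a|^2+t_1^2,\quad d_2=|c-w_2|^2+t_2^2,\quad
\kappa_1=\frac{w_1-a}{d_1},\quad\kappa_2=\frac{c-w_2}{d_2}.
\]
Reading \eqref{sub} entrywise, the conditional expectations onto $W^*(a)$ (for $j=1$) and onto $\cB$ (for
$j=2$) act as follows:
\begin{equation}\label{entries}
Z:=-X(X^*X+\eta^2)^{-1}\mapsto\kappa_j,\qquad
\eta(X^*X+\eta^2)^{-1},\ \eta(XX^*+\eta^2)^{-1}\mapsto t_j/d_j .
\end{equation}
Let $\iota(s)=s/|s|^2$ be the inversion of $\C\times\R$. Taking traces in \eqref{sub}, we obtain
\begin{equation}\label{vec}
g:=\tau\,\iota(w_1-a,t_1)=\tau\,\iota(c-w_2,t_2)=\iota(w_1-w_2,\,t_1+t_2-\eta).
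\end{equation}
The last component of $g$ is
\begin{equation}\label{rho}
\rho_\eta:=\eta\,\tau(X^*X+\eta^2)^{-1}=\partial_\eta\cL_\eta(X)
=\int\frac{t_1\,d\nu(\gamma)}{|w_1-\gamma|^2+t_1^2}\le\pi L .
\end{equation}
Consider the centered vector-valued variables $u_\eta=(\iota(w_1-a,t_1)-g)/|g|$ and
$v_\eta=(\iota(c-w_2,t_2)-g)/|g|$. The identity $|\iota(s)-\iota(s')|=|s-s'|/(|s||s'|)$ gives
\begin{equation}\label{mod}
|u_\eta|^2=\frac{|a-w_2|^2+(t_2-\eta)^2}{d_1},\qquad |v_\eta|^2=\frac{|c-w_1|^2+(t_1-\eta)^2}{d_2}.
\end{equation}
By \eqref{vec}, $\rho_\eta=t_j\tau(1/d_j)=(t_1+t_2-\eta)|g|^2$. Hence
$\|u_\eta\|_2^2=\tau(1/d_1)/|g|^2-1=(t_2-\eta)/t_1$, and likewise for $v_\eta$, so that
\begin{equation}\label{prod}
\|u_\eta\|_2^2\,\|v_\eta\|_2^2=(1-\eta/t_1)(1-\eta/t_2)<1 .
\end{equation}

\begin{Lemma}\label{L5}
Let $c$ be normal and not a scalar, and let $\eta\to0$ along a sequence.
\begin{itemize}
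\item[(a)] If the parameters converge to finite limits, then $g$ and $\tau(1/d_j)$ are bounded, and the
ratios $t_j/\rho_\eta$ are bounded above and away from zero.
\item[(b)] If $\rho_\eta$ stays away from zero, then along a subsequence the parameters converge to
finite limits with $t_1,t_2>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Since $a$ and $c$ have positive variance, \eqref{mod} bounds $\|u_\eta\|_2$ and $\|v_\eta\|_2$ away from
zero. By \eqref{prod} they are also bounded above. Suppose $|g|\to\infty$ along a subsequence. Then
$\iota(w_1-a,t_1)/|g|$ tends to zero $\nu$-almost everywhere and is bounded in $L^2(\nu)$, so its mean
tends to zero. But this mean is the unit vector $g/|g|$. Thus $g$ is bounded, and so are
$\tau(1/d_1)=|g|^2(1+\|u_\eta\|_2^2)$ and $\tau(1/d_2)$. The $d_j$ are bounded too, and
$\rho_\eta=t_j\tau(1/d_j)$ gives the last claim.

(b) By \eqref{vec}, $g\to0$ whenever one of the pairs $(w_j,t_j)$ tends to infinity. Since
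$|g|\ge\rho_\eta$, the parameters are bounded, and (a) applies to a subsequence.
\end{proof}

For $x>0$ let $N(x)$ be the trace of the negative spectral projection of $a-b(x)$. In terms of free
convolution,
\begin{equation}\label{N}
N(x)=(\nu\boxplus\sigma_x)\big((-\infty,0)\big),
\end{equation}
where $\sigma_x$ is the limiting eigenvalue distribution of $-D_n(x)$. We can now count the real eigenvalues.

\begin{Theorem}\label{T2}
Assume (H1) and (H2). Then $N$ is locally Lipschitz on $(0,\infty)$, and for every interval
$J\subset(0,\infty)$,
\[
\frac1n\,\#\{\text{real eigenvalues of }\mathcal Q^{-1}\mathcal A\text{ in }J\}\ \longrightarrow\
\mu(J)=\int_J|N'(x)|\,dx
\]
in probability. Moreover, for almost every $x>0$, either the system
\begin{equation}\label{sys}
\tau(z_1-a)^{-1}=\tau(b(x)-z_2)^{-1}=\frac1{z_1-z_2},\qquad \Im z_1>0>\Im z_2,
\end{equation}
has no solution and $N'(x)=0$, or it has exactly one solution and
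\begin{equation}\label{psi}
N'(x)=-\frac1\pi\Im\,\tau\big(b'(x)(b(x)-z_2)^{-1}\big).
\end{equation}
\end{Theorem}
\begin{proof}
Fix $x>0$, and put $b=b(x)$ and $H=a-b$. By \eqref{rho}, the law of $H$ has no atom at $0$. Thus $N(x)$ is
the limit of $N_\eta(x)=\pi^{-1}\tau\arg(H+i\eta)$ as $\eta\downarrow0$. Set $z_1(\eta)=w_1+it_1$ and
$z_2(\eta)=w_2-it_2$. By \eqref{entries},
\begin{equation}\label{Neta}
\pi N_\eta'(x)=\tau\Big(b'(x)\frac{\eta}{H^2+\eta^2}\Big)=-\Im\,\tau\big(b'(x)(b-z_2(\eta))^{-1}\big).
\end{equation}
In particular $|N'_\eta|\le\|b'\|\rho_\eta/\pi\le L\|b'\|$, and $N$ is locally Lipschitz.

We begin with a rough bound on $U$. For small $y>0$ write $a-b(x+iy)=H+V+iW$, with $V,W$ selfadjoint,
$\|V\|=O(y^2)$ and $\|W\|<\eta:=C_0y$. Jensen's inequality gives $\cL(1+Y)\le\log\|1+Y\|_2\le\|Y\|_2$.
Together with Lemma \ref{L4}, this yields
\[
U(x+iy)\le\cL(H+V+i\eta)\le\cL_\eta(H)+\|V\|(\rho_\eta/\eta)^{1/2}.
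\]
Consequently, locally uniformly in $x$,
\begin{equation}\label{rough}
U(x+iy)-U(x)\le\int_0^{C_0y}\rho_\eta\,d\eta+O(y^{3/2})\le C_1y .
\end{equation}

Now let $x\ne1$. The matrix $D_n(x)-xI$ has rank $m$, and its nonzero eigenvalues stay away from zero,
so $b$ is not a scalar. We claim that $\psi(x)=\lim_{\eta\downarrow0}N_\eta'(x)$ exists and that
\begin{equation}\label{claim}
\limsup_{y\downarrow0}\frac{U(x+iy)-U(x)}y\le\pi|\psi(x)| .
\end{equation}
For a nonscalar selfadjoint $s$, the function $h_s(z)=z-1/\tau(z-s)^{-1}$ maps each open half-plane
$\pm\Im z>0$ into the other. Equations \eqref{vec} read
\begin{equation}\label{fix}
z_2=h_a(z_1)-i\eta,\qquad z_1=h_b(z_2)+i\eta,
\end{equation}
and \eqref{sys} is the case $\eta=0$.

\textbf{Case I.} \emph{System \eqref{sys} has no solution.} Then $\rho_\eta\to0$, since otherwise
Lemma \ref{L5}(b) would produce a solution. Hence $\psi(x)=0$, and \eqref{claim} follows from \eqref{rough}.

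\textbf{Case II.} \emph{System \eqref{sys} has a solution $(z_1,z_2)$.} Then $z_1$ is a fixed point of the
self-map $h_b\circ h_a$ of the upper half-plane. Since $\nu$ has a density, $h_a$ is not a M\"obius map.
By the Schwarz--Pick lemma, the fixed point is unique and $|(h_b\circ h_a)'(z_1)|<1$. The implicit
function theorem continues the solution of \eqref{fix}, with $b(\lambda)$ in place of $b$, holomorphically
to all $(\lambda,\eta)$ near $(x,0)$.

For $\lambda=x$ and $\eta>0$ the fixed point is again unique, so $z_j(\eta)\to z_j$. By \eqref{Neta},
$\psi(x)$ exists and equals the right side of \eqref{psi}.

For $\eta=0$ and $\lambda$ near $x$, denote the continued solution by $\hat z_j(\lambda)$. The equations say
precisely that $u$ and $v$ in Lemma \ref{L3} are centered, for $c=b(\lambda)$, $q=t-\hat z_1$ and
$p=t-\hat z_2$. Hence
\[
U\le F+\log_+r,\qquad F(\lambda)=\cL(a-\hat z_1)+\cL(b(\lambda)-\hat z_2)-\log|\hat z_1-\hat z_2| .
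\]
Letting $\eta\to0$ in \eqref{mod} and \eqref{prod} gives $r(x)=1$, so $U(x)=F(x)$. The function $F$ is the
real part of a holomorphic function with derivative $\tau(b'(\lambda)(b(\lambda)-\hat z_2)^{-1})$, because
the terms containing $\hat z_j'$ cancel by the equations. Therefore $\partial_yF(x)=\pi\psi(x)$.

Since $r$ is smooth and $r(x)=1$, we have $r(x\pm iy)\le1+O(y^2)$ for at least one choice of sign. As
$U(x+iy)=U(x-iy)$, we may use that sign, and \eqref{claim} follows.

\smallskip
By dominated convergence, $N'=\psi$ almost everywhere. Let $\chi\ge0$ be smooth with compact support in
$(0,\infty)$. Since $U$ is continuous, we may test $\Delta U=2\pi\mu$ against
$\chi(\Re\lambda)(1-|\Im\lambda|/y)_+$, and we obtain
\[
\int\chi(\Re\lambda)\Big(1-\frac{|\Im\lambda|}y\Big)_+d\mu
=\frac1{\pi y}\int\chi(x)\big(U(x+iy)-U(x)\big)dx+O(y).
\]
Let $y\downarrow0$. By \eqref{rough}, \eqref{claim} and Fatou's lemma,
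$\int_\R\chi\,d\mu\le\int\chi|N'|\,dx$. Thus $\mu(J)\le\int_J|N'|$. For compact $J$, Theorem \ref{T1} also
gives $\mu_n(J)\le\mu(J)+o(1)$ in probability.

For the converse, let $nN_n(x)$ be the number of negative eigenvalues of $\tilde A-D_n(x)$. Then
$N_n(x)\to N(x)$ in probability. Fix $x_0<\dots<x_k$ in $J$; almost surely none of them is an eigenvalue
of $T_n$. The integer $nN_n$ changes only at zeros of the determinant, and by at most the nullity, which
is at most the order of the zero. By \eqref{det},
\[
\mu_n(J)\ge\sum_i|N_n(x_i)-N_n(x_{i-1})|\longrightarrow\sum_i|N(x_i)-N(x_{i-1})| .
\]
The supremum of the last sum is $\int_J|N'|$. This proves the theorem for compact $J$. The general case
follows, since $\mu$ has no real atoms and all real eigenvalues lie in a fixed compact subset of $(0,\infty)$.
\end{proof}

\section{Further characterization for the simplified preconditioner}\label{S4}
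In this section we assume (H1) and \eqref{simp}, so that $RR^T=I$ and $KK^T=I$, with $R,K$ deterministic.
We also assume
\begin{equation}\label{beta}
\frac{n-m}n\to\beta_0>0,\qquad\frac{m-l}n\to\beta_1>0,\qquad\frac ln\to\beta_2>0 .
\end{equation}
Then (H2) holds, and we can take $\Pi=\{0,e^{\pm i\pi/3}\}$. The orthogonal projections $P_0=I-R^TR$,
$P_2=R^TK^TKR$ and $P_1=I-P_0-P_2$ converge to projections of traces $\beta_j$, which we denote by the same
letters. With $e_0=1$, $e_1=\lambda$ and $e_2=\lambda^2-\lambda+1$, we have
\[
b(\lambda)=\sum_{j=0}^2f_j(\lambda)P_j,\qquad f_j(\lambda)=1+\frac{(\lambda-1)^{j+1}}{e_j(\lambda)} .
\]
The equations $f_1(\lambda)=\gamma$ and $f_2(\lambda)=\gamma$ are the quadratic and the cubic of \cite{BBMH}.
On $(0,\infty)$ the functions $f_0$ and $f_2$ increase, while $f_1$ decreases up to $1$ and then increases.

\begin{Remark}\label{R1}
Where \eqref{sys} is solvable, the density of the real eigenvalues is now
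\[
\frac{|\Im z_2|}\pi\,\Big|\sum_{j=0}^2\frac{\beta_jf_j'(x)}{|f_j(x)-z_2|^2}\Big| .
\]
Suppose instead that $\tilde A=\mathrm{diag}(\gamma_i)$ and that the $P_j$ are diagonal. If $\varrho$ is the
density of $\nu$, the real eigenvalues then have limiting density $\sum\beta_j|f_j'|\varrho(f_j)$, while
the derivative of the limiting inertia is $\sum\beta_jf_j'\varrho(f_j)$. When $\varrho>0$ near $1$, the
inertia count is strictly too small. Random eigenvectors move the absolute value outside the sum.
\end{Remark}

The total count has a simple limit when $\widehat A$ is accurate. Let $\xi$ have a law $\nu_0$ with bounded
density on $[-1,1]$. Let $k(\beta)$ be the trace of the negative spectral projection of $P\xi P$, where
$P$ is a projection of trace $\beta$ free from $\xi$. The law of this compression is a dilate of
$\nu_0^{\boxplus1/\beta}$ \cite{NS} and has no atoms \cite{BB}. In particular
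$k(\beta)=\beta\,\nu_0^{\boxplus1/\beta}((-\infty,0))$.

\begin{Corollary}\label{C1}
Assume (H1), \eqref{simp} and \eqref{beta}, with $\nu$ the law of $1+\varepsilon\xi$. Then
\[
\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\frac{\#\{\text{real eigenvalues of }\mathcal Q^{-1}\mathcal A\}}n
=1+\beta_1-2\big(k(\beta_1+\beta_2)-k(\beta_2)\big).
\]
\end{Corollary}
\begin{proof}
For $c\in\R^3$ let $H=\xi-\sum c_jP_j$, and let $\cN(c)$ be the trace of its negative spectral projection.
Then $N(x)=\cN(c(x))$, with $c_j(x)=(f_j(x)-1)/\varepsilon$. Let $L_0$ bound the density of $\nu_0$, and put
$\Lambda=\eta(H^2+\eta^2)^{-1}$. As in \eqref{Neta}, the regularization of $\cN$ has partial derivatives
$\tau(P_j\Lambda)/\pi\in[0,L_0]$. Since $c_jP_j=P_j(\xi-H)$, we also have
\[
|c_j|\,\tau(P_j\Lambda)^{1/2}\le\|\xi\Lambda^{1/2}\|_2+\|H\Lambda^{1/2}\|_2\le(\pi L_0)^{1/2}+\eta^{1/2}.
\]
Hence $\cN$ is nondecreasing and $L_0$-Lipschitz in each of the bounded coordinates
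$\theta_j=\int_0^{c_j}\min(1,t^{-2})\,dt$. It extends to infinite $c_j$, and Schur complementation gives
\[
\cN(-\infty,\infty,-\infty)=\beta_1,\quad\cN(-\infty,\infty,0)=\beta_1+k(\beta_2),\quad
\cN(-\infty,0,0)=k(\beta_1+\beta_2).
\]
As $\varepsilon\to0$, these three points are the limits of $c(x)$ at $x=0+$, $1-\varepsilon^{2/5}$ and
$1-\varepsilon^{3/4}$. Moreover $c(1)=0$. On each of the three resulting subintervals of $(0,1)$, all the
$\theta_j$ are monotone and two of them vary by $o(1)$. There the variation of $N$ is the modulus of its
increment, up to $o(1)$. On $[1,\infty)$, $N$ increases to $1$. The total variation thus tends to
\[
k(\beta_2)+\big(\beta_1+k(\beta_2)-k(\beta_1+\beta_2)\big)+\big(1-k(\beta_1+\beta_2)\big).\qedhere
\]
\end{proof}

\noindent\textbf{Check of the formula in Corollary \ref{C1}}. If $\xi>0$, then $k=0$ and the limit is
$\beta_0+2\beta_1+\beta_2$. If $\xi<0$, then $k(\beta)=\beta$ and the limit is $\beta_0+\beta_2$. This agrees
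with the scalar equations: the cubic always has one real root, and the quadratic has two for $\gamma>1$
and none for $0<\gamma<1$. For symmetric $\nu_0$ the limit is $1$. With the proportions
$n:m:l=100:80:60$ of \cite{BBMH}, this is $5/12$ of all the eigenvalues.

\medskip
We turn to the whole spectrum, under one more assumption.
\begin{itemize}
\item[(H3)] The density of $\nu$ is bounded below on $\cI$ by a positive constant.
\end{itemize}
For $\omega\in(\C\cup\{\infty\})\setminus\cI$, the M\"obius maps with pole $\omega$ and zero $\nu$-mean are the
nonzero multiples of
\[
\varphi_\omega(t)=\frac1{\omega-t}-\int\frac{d\nu(\gamma)}{\omega-\gamma},\qquad
\varphi_\infty(t)=t-\int\gamma\,d\nu(\gamma).
\]
We call $\omega$ \emph{admissible} for $\lambda\notin\Pi$ if no $\varphi_\omega(f_j(\lambda))$ vanishes and
\begin{equation}\label{adm}
\sum_{j=0}^2\frac{\beta_j}{\varphi_\omega(f_j(\lambda))}=0 ,
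\end{equation}
where $1/\infty=0$. For admissible $\omega$ put
\[
r(\lambda,\omega)^2=\int|\varphi_\omega|^2d\nu\ \sum_{j=0}^2\frac{\beta_j}{|\varphi_\omega(f_j(\lambda))|^2},
\]
and define
\begin{equation}\label{Sigma}
\Sigma=\{\lambda\in\C\setminus\Pi:\ \text{no admissible $\omega$ satisfies }r(\lambda,\omega)<1\}.
\end{equation}
For uniform $\nu$, all the integrals involved are elementary.

\begin{Lemma}\label{L6}
Assume (H3). Let $\lambda\notin\Pi$, $c=b(\lambda)$ and $X=a-c$.
\begin{itemize}
\item[(a)] If $\lambda\neq1$ and $\liminf_{\eta\downarrow0}\rho_\eta=0$, some admissible $\omega$ has $r(\lambda,\omega)\le1$.
\item[(b)] The following are equivalent: $\lambda\notin\Sigma$; $X$ is invertible; $\rho_\eta=O(\eta)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\lambda\ne1$, so that $c$ is not a scalar, and take a sequence $\eta\to0$ with $\rho_\eta\to0$. By (H3),
$\int|\omega-\gamma|^{-2}d\nu$ is finite only if $\omega\notin\cI$. After passing to a subsequence, there are
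two cases.

\textbf{Case I.} \emph{The parameters converge.} By Lemma \ref{L5}(a), $t_j=O(\rho_\eta)$ and the limits satisfy
$w_1\ne w_2$. The boundedness of $\tau(1/d_j)$ and Fatou's lemma give $w_1\notin\cI$ and $w_2\ne f_j(\lambda)$
for all $j$. In the limit, \eqref{vec} becomes $\tau(w_1-a)^{-1}=\tau(c-w_2)^{-1}=1/(w_1-w_2)$. Thus
$(t-w_2)/(t-w_1)$ is a multiple of $\varphi_{w_1}$, and $\omega=w_1$ is admissible.

\textbf{Case II.} \emph{One of the pairs $(w_j,t_j)$ tends to infinity.} Suppose $s=|(w_1,t_1)|\to\infty$.
The matrix $\Omega_1/s$ is unitary, so a Neumann expansion in \eqref{sub} gives
$\Omega_1+\Omega_2-i\eta=\Omega_1-\tau(\mathbf a)+O(1/s)$. Hence $w_2\to\tau(a)$ and $t_2\to0$. By \eqref{mod},
\[
s\|u_\eta\|_2\to\|a-\tau(a)\|_2>0,\qquad \|v_\eta\|_2^2/s^2=(1+o(1))\,\tau(1/d_2).
\]
By \eqref{prod}, $\tau(1/d_2)$ is bounded, so $\tau(a)\ne f_j(\lambda)$ for all $j$. Since $g\to0$, we get
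$\tau(c-\tau(a))^{-1}=0$. Thus $\omega=\infty$ is admissible. Also $t_2=\rho_\eta/\tau(1/d_2)=O(\rho_\eta)$.

If $|(w_2,t_2)|\to\infty$, the same argument gives $w_1\to\omega:=\tau(c)\notin\cI$, $\tau(\omega-a)^{-1}=0$ and
$t_1=O(\rho_\eta)$. Then $\varphi_\omega(t)=1/(\omega-t)$, and $\omega$ is admissible.

\smallskip
In each case \eqref{mod} and \eqref{prod} show that
$r(\lambda,\omega)^2=\lim(1-\eta/t_1)(1-\eta/t_2)\le1$, which proves (a). If $\rho_\eta=O(\eta)$, then some
$t_j$ is $O(\eta)$, so $r<1$ and $\lambda\notin\Sigma$. If $\lambda\notin\Sigma$, then $X$ is invertible by
Lemma \ref{L3} with $p/q=\varphi_\omega$. If $X$ is invertible, then clearly $\rho_\eta=O(\eta)$.

Finally, for $\lambda=1$ we have $c=1$, and only $\omega=1$ can be admissible. All three conditions in (b)
then mean $1\notin\cI$.
\end{proof}

\begin{Theorem}\label{T3}
Assume (H1), (H3), \eqref{simp} and \eqref{beta}. Then $\Sigma$ is compact, $\operatorname{supp}\mu=\Sigma$, and
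the spectrum of $\mathcal Q^{-1}\mathcal A$ converges to $\Sigma$ in Hausdorff distance, in probability.
\end{Theorem}
\begin{proof}
\textbf{Step 1: there are no eigenvalues away from $\Sigma$.}
The function $Y(\lambda)=(b(\lambda)-a)\sum e_j(\lambda)P_j$ is a polynomial in $\lambda$. By \eqref{det}, its
matrix analogue $Y_n(\lambda)$ has determinant $\det(\lambda I-T_n)$. At the points of $\Pi$,
\[
Y(0)=P_1-a(P_0+P_2),\qquad Y(\lambda)=P_2+(\lambda P_0-a)(P_0+\lambda P_1)\quad(\lambda=e^{\pm i\pi/3}).
\]
These operators are block triangular. Their diagonal blocks are invertible, because $a\ge\gamma_-$ and
$e^{\pm i\pi/6}(a-e^{\pm i\pi/3}P_0)$ has real part $a\cos(\pi/6)$. By Lemma \ref{L6}(b), $\Sigma$ is exactly
the set where $Y$ is not invertible. It is closed, and it is bounded since $b(\lambda)=\lambda+O(1)$ at infinity.

By \cite[Section 4.2]{FSW}, if deterministic matrices converge in moments and in the norms of all
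polynomials, then together with a GOE matrix $W_n$ they converge almost surely, in the same sense, to a
free family. This applies to the $P_j$, since $\beta_j>0$. We transfer it to $\tilde A$ by the coupling of
\cite{CM}. By (H3), a continuous nondecreasing function $F$ maps the semicircle law to $\nu$. Giving $W_n$
and $\tilde A$ the same ordered eigenvectors, we have $\|\tilde A-F(W_n)\|\to0$. Hence the norm of every
polynomial in $\tilde A$ and the $P_j$, with scalar or matrix coefficients, converges in probability to
the norm of its limit.

It follows that the least singular value of $Y_n(\lambda)$ converges to $\min\sigma(|Y(\lambda)|)$, locally
uniformly by equicontinuity. With probability tending to one, all eigenvalues therefore lie in any given
neighborhood of $\Sigma$. In particular $\operatorname{supp}\mu\subset\Sigma$. By Theorem \ref{T1}, it only
remains to prove the reverse inclusion. We write $X=a-b(\lambda)$.

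\smallskip
\textbf{Step 2: the boundary of $\Sigma$ lies in $\operatorname{supp}\mu$.}
Suppose that some boundary point is not in $\operatorname{supp}\mu$. Choose a point outside $\Sigma$ very close
to it, and let $\lambda_0$ be a point of $\Sigma$ nearest to the chosen point. Then
$\lambda_0\notin\operatorname{supp}\mu$. In a suitable complex affine coordinate $z$ vanishing at $\lambda_0$, the
disc $|z-1|<1$ misses $\Sigma$, and $U$ is harmonic near a disc $|z|\le\delta<1$ that misses $\Pi$.

Put $\delta'=\delta/144$. The compact set
$\mathcal K=[\delta',\delta]\cup\{|z|=\delta,\ |\arg z|\le\pi/3\}$ misses $\Sigma$, so $|X|\ge\eta_0>0$ on it.
For $k>0$ define, on $\mathcal O=\{|z|<\delta\}\setminus[\delta',\delta]$,
\[
\zeta(z)=\eta_0e^{-k\sqrt{\delta'-z}},\qquad
\Psi(z)=\tau\log_+\frac{|\zeta|}{|X|}=\tau\log_+\Big|\frac X\zeta\Big|+\log|\zeta|-U .
\]
For a holomorphic matrix function $M$, the function
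$\operatorname{tr}\log_+|M|=\max_{j\ge0}\log\|\wedge^jM\|$ is subharmonic. Taking expectations and letting
$n\to\infty$ shows that $\tau\log_+|X/\zeta|$ is subharmonic. Hence $\Psi$ is subharmonic on $\mathcal O$, and
it is continuous up to the boundary.

On $\mathcal K$ we have $\Psi=0$. On the rest of $\partial\mathcal O$ we have
$\Re\sqrt{\delta'-z}\ge\sqrt\delta/2$, so \eqref{weg} gives
\[
\Psi\le\vartheta(|\zeta|)=O(|\zeta|^{1/2})=O\big(e^{-k\sqrt\delta/4}\big).
\]
By the maximum principle the same bound holds at $z=0$, where $|\zeta|=\eta:=\eta_0e^{-k\sqrt\delta/12}$.
Thus $\tau\log_+(\eta/|X|)=O(\eta^3)$ at $\lambda_0$, and the law of $|X|$ gives mass $O(\eta^3)$ to $[0,\eta]$.
Therefore $\tau|X|^{-2}<\infty$ and $\rho_\eta=O(\eta)$. By Lemma \ref{L6}(b), this contradicts $\lambda_0\in\Sigma$.

\smallskip
\textbf{Step 3: if $\lambda\notin\Pi\cup\{1\}$ and $\Delta U_\eta(\lambda)\to0$ along a sequence $\eta\to0$, then
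$\liminf\rho_\eta=0$.}
Suppose not. By Lemma \ref{L5}(b), we may assume that the parameters converge, with positive limits for
$t_1,t_2$. Regard $\cL_\eta(a-c)$, with $c=\sum c_jP_j$, as a function on $\C^3$. Its complex Hessian is
positive semidefinite, with quadratic form
\[
\tfrac12\eta^2\,\tau\big((XX^*+\eta^2)^{-1}\dot c\,(X^*X+\eta^2)^{-1}\dot c^*\big).
\]
At $c=b(\lambda)$ and $\dot c=b'(\lambda)\ne0$, this form equals $\Delta U_\eta(\lambda)/4$. The least eigenvalue of
the Hessian therefore tends to zero.

Let $\dot c$ now be a corresponding unit eigenvector, and let
$\partial=\sum\dot c_j\,\partial/\partial c_j$ be the associated Wirtinger derivative, so that $\partial c^*=0$.
By \eqref{entries}, $\partial\cL_\eta/\partial\bar c_j=\frac12\tau(P_j\kappa_2)$. Hence $\partial\kappa_2\to0$. By
\eqref{sub}, the parameters are smooth functions of $c$. Multiply $\dot c$ by a factor at most $1$ so that
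$(\dot c,\partial\Omega_1,\partial\Omega_2)$ has norm one, and pass to a subsequence along which this vector
converges. We show that its limit is zero, which is a contradiction.

We have $ZX^*=-1+\eta^2(XX^*+\eta^2)^{-1}$, $X^*Z=-1+\eta^2(X^*X+\eta^2)^{-1}$ and
$a^2-c^{*2}=aX^*+X^*c^*$. Computing $\tau(Z(a^k-c^{*k}))$ with \eqref{entries}, we find
\begin{align*}
\tau(\kappa_1)-\tau(\kappa_2)&=0,\\
\tau(a\kappa_1)-\tau(c^*\kappa_2)&=-1+\eta\,\tau(t_1/d_1),\\
\tau(a^2\kappa_1)-\tau(c^{*2}\kappa_2)&=-\tau(a+c^*)+\eta\,\tau(at_1/d_1+c^*t_2/d_2).
\end{align*}
Apply $\partial$ and pass to the limit. This gives $\tau(a^k\partial\kappa_1)=0$ for $k=0,1,2$. On the other hand,
\[
d_1^2\,\partial\kappa_1=t_1^2\,\partial w_1-2t_1(w_1-a)\,\partial t_1-(w_1-a)^2\,\partial\bar w_1
\]
is a polynomial $p(a)$ of degree at most two. Since $a=a^*$, it follows that $\tau(|p(a)|^2/d_1^2)=0$. Thus
$p=0$, and $\partial\Omega_1=0$ because $t_1>0$. The relation
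$\tau(\Omega_1-\mathbf a)^{-1}=(\Omega_1+\Omega_2-i\eta)^{-1}$ then gives $\partial\Omega_2=0$. Finally,
$0=\partial\kappa_2=t_2^2\dot c/d_2^2$ gives $\dot c=0$.

\smallskip
\textbf{Step 4: the interior of $\Sigma$ lies in $\operatorname{supp}\mu$.}
Suppose that $U$ is harmonic on an open disc contained in $\Sigma\setminus\{1\}$. Since $\Delta U_\eta\ge0$ and
$U_\eta\to U$ uniformly, $\Delta U_\eta\to0$ in $L^1_{\rm loc}$ on this disc, hence almost everywhere along a
sequence. By Step 3, Lemma \ref{L6}(a) and \eqref{Sigma}, almost every $\lambda$ in the disc has an
admissible $\omega$ with $r(\lambda,\omega)=1$. We show that such $\lambda$ form a null set.

Multiply $\varphi_\omega$ by $(\omega-\gamma_-)^2$ for finite $\omega$. This does not change $r$, and it makes
$\varphi_\omega$ holomorphic in $\omega$ also at infinity. For fixed $\omega$, the left side of \eqref{adm} is a
nonzero rational function of $\lambda$. Indeed, $f_j-1$ vanishes to order $j+1$ at $\lambda=1$. If
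$1/\varphi_\omega$ is finite at $1$, the sum therefore has a nonzero derivative there, and otherwise it has a
triple pole.

The admissible pairs thus form a complex analytic curve. It is covered by countably many points and
holomorphic discs $s\mapsto(\lambda(s),\omega(s))$ with $\omega(s)$ nonconstant. On such a disc $r^2$ is real
analytic, and $\log r^2$ is the sum of two subharmonic functions, one for each factor. If $r\equiv1$, then
$\log\|\varphi_{\omega(s)}\|_{L^2(\nu)}$ is harmonic. For a nonvanishing holomorphic Hilbert space valued
function $\phi$,
\[
\Delta\log\|\phi\|^2=4\big(\|\phi\|^2\|\phi'\|^2-|\langle\phi',\phi\rangle|^2\big)/\|\phi\|^4 .
\]
All the $\varphi_{\omega(s)}$ would therefore be proportional, although their poles differ. Hence $\{r=1\}$ is a
null set in each disc, and so is its image under $\lambda(s)$.
\end{proof}

The ideal GMRES quantity $\min\|p(T_n)\|$, taken over $\deg p\le k$ and $p(0)=1$, bounds the relative
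residual after $k$ steps for every right-hand side. Here GMRES is left preconditioned and uses the norm
induced by $\mathrm{diag}(\widehat A,\widehat S,\widehat X)$. Although $T_n$ is not normal, the asymptotic rate of
this quantity is fixed by the limiting spectrum.

\begin{Corollary}\label{C2}
Under the assumptions of Theorem \ref{T3},
\[
\lim_{k\to\infty}\ \lim_{n\to\infty}\ \min_{\substack{\deg p\le k\\p(0)=1}}\|p(T_n)\|^{1/k}
=\lim_{k\to\infty}\ \min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{\lambda\in\Sigma}|p(\lambda)|^{1/k}<1,
\]
where the limit in $n$ is in probability.
\end{Corollary}
\begin{proof}
Identify $\R^m$ and $\R^l$ with the ranges of $P_1+P_2$ and $P_2$. Then $T_n$ is a $3\times3$ matrix of
polynomials in $\tilde A$ and the $P_j$. Let $T$ be its limit. By Step 1 above, $\|p(T_n)\|\to\|p(T)\|$, and $T$
is invertible because $\|T_n^{-1}\|$ is bounded. Block elimination and Lemma \ref{L6}(b) give
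$\Sigma\subset\sigma(T)\subset\Sigma\cup\{e^{\pm i\pi/3}\}$.

The set $\Sigma$ is infinite, since the continuity of $U$ excludes atoms of $\mu$. Thus $p\mapsto\|p(T)\|$ is a
norm on the polynomials of degree at most $k$, and the minima for $T_n$ converge to those for $T$. The
latter are submultiplicative in $k$. By the spectral radius formula applied to $p(T)$, their $k$th roots
converge to the right side with $\sigma(T)$ in place of $\Sigma$. Two extra nonzero points cost only a fixed
quadratic factor, so they do not affect this limit.

Finally, $(-\infty,0]$ misses $\Sigma$, because $0\notin\Sigma$ and $a-b(x)\ge\gamma_-$ for $x<0$. Hence $0$ lies
outside the polynomial hull of $\Sigma$, and the limit is less than $1$.
\end{proof}

\section{Conclusions}\label{S5}
Under (H1) and (H2), the number of real eigenvalues of the preconditioned matrix is, up to $o(n)$, equal to
$n$ times the total variation of the inertia function \eqref{N}. For the simplified preconditioner, with
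(H3) and \eqref{beta}, the set \eqref{Sigma} is the exact limit of the spectrum and determines the asymptotic
rate of ideal GMRES.

These results are asymptotic. We give no rate in $n$, no numerical experiments and no closed formula for
the nonreal part of $\mu$. Remark \ref{R1} shows that some hypothesis on the eigenvectors is necessary. It
would be of interest to find out how closely matrices from discretized differential equations follow the
same count.

\begin{thebibliography}{99}
\bibitem{BBMH} F. Bakrani Balani, L. Bergamaschi, \'A. Mart\'inez, M. Hajarian, Some preconditioning techniques for a class of double saddle point problems, arXiv:2307.00525 (2023).
\bibitem{Sim} V. Simoncini, Block triangular preconditioners for symmetric saddle-point problems, Appl. Numer. Math., 49 (2004), pp. 63--80.
\bibitem{Not} Y. Notay, A new analysis of block preconditioners for saddle point problems, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143--173.
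\bibitem{BFM} L. Bergamaschi, M. Ferronato, \'A. Mart\'inez, Triangular preconditioners for double saddle point linear systems arising in the mixed form of poroelasticity equations, arXiv:2505.06043 (2025).
\bibitem{LH} S. Liang, N. Huang, Randomized inexact block triangular preconditioners for double saddle-point systems in PDE-constrained optimization, arXiv:2609.01031 (2026).
\bibitem{ANS} H. Aslani, M. Najafi Kalyani, D. K. Salkuyeh, A parameterized block LU preconditioning for double saddle point problems, arXiv:2609.12615 (2026).
\bibitem{NN} Y. Nakatsukasa, V. Noferini, Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems, arXiv:1711.00495 (2017).
\bibitem{FR} J. Feinberg, R. Riser, Pseudo-Hermitian random matrix models: general formalism, arXiv:2109.09221 (2021).
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, P. Zhong, Brown measures and spectral convergence for arbitrary GUE polynomials, arXiv:2611.12785 (2026).
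\bibitem{Han} Y. Han, Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints, arXiv:2611.20657 (2026).
\bibitem{BSS} S. T. Belinschi, P. \'Sniady, R. Speicher, Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method, Linear Algebra Appl., 537 (2018), pp. 48--83.
\bibitem{Leh} F. Lehner, On the computation of spectra in free probability, J. Funct. Anal., 183 (2001), pp. 451--471.
\bibitem{HL} U. Haagerup, F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, J. Funct. Anal., 176 (2000), pp. 331--367.
\bibitem{MP} V. Mehrmann, F. Poloni, Doubling algorithms with permuted Lagrangian graph bases, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 780--805.
\bibitem{CS} B. Collins, P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Comm. Math. Phys., 264 (2006), pp. 773--795.
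\bibitem{Bro} L. G. Brown, Lidskii's theorem in the type II case, in Geometric Methods in Operator Algebras (Kyoto, 1983), Longman, 1986, pp. 1--35.
\bibitem{Voi} D. Voiculescu, The coalgebra of the free difference quotient and free probability, Int. Math. Res. Not., (2000), pp. 79--106.
\bibitem{BMS} S. T. Belinschi, T. Mai, R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, J. Reine Angew. Math., 732 (2017), pp. 21--53; arXiv:1303.3196.
\bibitem{NS} A. Nica, R. Speicher, On the multiplication of free $N$-tuples of noncommutative random variables, Amer. J. Math., 118 (1996), pp. 799--837.
\bibitem{BB} S. T. Belinschi, H. Bercovici, Atoms and regularity for measures in a partially defined free convolution semigroup, Math. Z., 248 (2004), pp. 665--674.
\bibitem{FSW} Z. Fan, Y. Sun, Z. Wang, Principal components in linear mixed models with general bulk, Ann. Statist., 49 (2021); section numbers refer to arXiv:1903.09592.
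\bibitem{CM} B. Collins, C. Male, The strong asymptotic freeness of Haar and deterministic matrices, Ann. Sci. \'Ec. Norm. Sup\'er., 47 (2014), pp. 147--163.
\end{thebibliography}
\end{document}
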